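# The Worst-Case Size of the Regularized Estimate for Learning Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the couplings of the $\ell_1$-regularized maximum likelihood Ising model can be. For $N$ variables and regularization parameter $\rho$, a comparison with the uniform distribution gives $\|\mathbf W^*\|_1\le N\log 2/\rho$, and this bound enters the convergence rates of stochastic optimization. We show that it is asymptotically attained, *including its constant*, if and only if $\rho\to0$ and $\log(1/\rho)=o(N^2\log N)$. We first construct datasets of polynomial size on which the best log-loss falls linearly with the norm of the couplings, from that of coin flipping to almost zero per variable. We then prove the converse, through a bound on the couplings in terms of the entropy of the fitted model. As a consequence, forward-backward splitting with bounded steps can need $N^{\Omega(N^2)}$ iterations to make noticeable progress, even with exact gradients.

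## 1. Introduction

Learning a graphical model trades fit against complexity. For Ising models, a standard choice is to measure fit by likelihood and complexity by the $\ell_1$-norm of the couplings. The resulting problem is convex, and is dual to entropy maximization under relaxed moment constraints (Dudík et al., 2007).

The gradient of this objective is intractable, so much effort has gone into methods that tolerate gradient errors (Schmidt et al., 2011; Honorio, 2012; Atchadé et al., 2017). Their rates also depend on the distance from the starting point to the solution. Honorio (2012, Theorem 2) controlled this distance by proving $\|\mathbf W^*\|_1\le N\log2/\rho$.

This bound looks wasteful. For a fixed dataset, the couplings grow at most logarithmically in $1/\rho$. Moreover, near equality forces the fitted model to have almost maximal entropy while predicting the data almost perfectly. We have not found its sharpness discussed in the literature.

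The closest works concern general maximum entropy problems. Singh & Vishnoi (2014) bound the parameters by the logarithm of the support size divided by the distance to the boundary of the marginal polytope. Straszak & Vishnoi (2019) bound approximate solutions, and prove stability, in terms of the facet coefficients of that polytope. For Ising models, their result and Cramer's rule give $\varepsilon$-approximate solutions of norm $N^{O(N^2)}\log(2/\varepsilon)$. They also construct a non-Boolean family that needs large parameters. Franks & Reichenbach (2021) obtain a Boolean family in dimension $3n$ that needs norm $\Omega(2^{n/3}\log(1/\varepsilon))$ when $\varepsilon\le e^{-Cn^2\log n}$. Both lower bounds use a specially designed support and exponentially small accuracy. In our setting the model is fixed, only the data can be chosen, and the accuracy is of order $N$.

Large weights are also classical for threshold functions (Håstad, 1994; Alon & Vũ, 1997; Podolskii, 2009), and we use the Alon–Vũ theorem as an ingredient. Albanna et al. (2017) show that distributions with equal pairwise moments can have very different entropies. We need the *maximum* entropy itself to change when the moments barely move.

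On the learning side, our contribution is to determine exactly when $N\log2/\rho$ is asymptotically sharp. The range includes every $\rho$ that tends to zero slowly, polynomially or exponentially in $N$.

On the optimization side, we exhibit an obstacle that no sampler can remove. On some polynomial-size datasets, almost all of the attainable likelihood lies at distance $N^{\Omega(N^2)}$ from the origin.

## 2. Our Question

In this section, we state our results and reduce them to one construction and one upper bound.

### 2.1. Problem Setup

An Ising model on $\mathbf x\in\{-1,+1\}^N$ is $p(\mathbf x)\propto e^{f(\mathbf x)}$, where $f(\mathbf x)=\mathbf x^{\mathsf T}\mathbf W\mathbf x+\mathbf b^{\mathsf T}\mathbf x$ and $\mathbf W$ is symmetric with zero diagonal. Let $Q$ be the empirical distribution of a dataset, with mean $\widehat{\boldsymbol\mu}$. We consider

$$\min_{\mathbf W,\mathbf b}\ \mathcal L(\mathbf W,\mathbf b)+\rho\|\mathbf W\|_1,\qquad \mathcal L=\log\sum_{\mathbf x}e^{f(\mathbf x)}-\mathbb E_Q[f],\tag{1}$$

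where $\|\mathbf W\|_1=\sum_{i,j}|w_{ij}|$. As in Honorio (2012), we assume $\|\widehat{\boldsymbol\mu}\|_\infty<1$. For $\rho>0$ there is then a unique solution $(\mathbf W^*,\mathbf b^*)$, with distribution $p^*$ and loss $\mathcal L^*$.

Let $H$ denote entropy. We use two standard facts:

$$\begin{aligned}&\text{i.}&&\mathcal L\ge H(P)+\mathbb E_P[f]-\mathbb E_Q[f]\quad\text{for every distribution }P,\\&\text{ii.}&&H(p^*)=\mathcal L^*+\rho\|\mathbf W^*\|_1.\end{aligned}\tag{2}$$

The first is Gibbs' inequality. The second follows by differentiating the objective along $t(\mathbf W^*,\mathbf b^*)$ at $t=1$. Since $\mathcal L^*\ge0$, it implies Honorio's bound, which we write as

$$\Phi(N,\rho):=\sup_{\text{datasets}}\frac{\rho\|\mathbf W^*\|_1}{N\log2}\le1.\tag{3}$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.2. Bounds

Our main result characterizes asymptotic equality in eq.(3).

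**Theorem 1.** *Let $N\to\infty$ and $\rho=\rho_N>0$. Then $\Phi(N,\rho)\to1$ if and only if*

$$\rho\to0\qquad\text{and}\qquad\log(1/\rho)=o(N^2\log N).$$

*In that case, datasets of at most $N^C$ samples suffice.*

Sufficiency comes from the following trade-off, proved in Section 3.

**Theorem 2.** *For every $0<\varepsilon<1$ there are $c,R_0>0$ with the following property. Whenever $R_0\le R\le N^{cN^2}$, there is a dataset of at most $N^C$ samples with $\widehat{\boldsymbol\mu}=\mathbf 0$ such that:*

i. *Some distribution $P$ with mean zero and $H(P)\ge(1-\varepsilon)N\log2$ has all its second moments within $1/R$ of the empirical ones.*

ii. *Every model has $\mathcal L(\mathbf W,\mathbf b)\ge(1-\varepsilon)N\log2-\|\mathbf W\|_1/R$.*

iii. *Some $\mathbf W^\circ$ has $\|\mathbf W^\circ\|_1\le(1+\varepsilon)RN\log2$ and $\mathcal L(\mathbf W^\circ,\mathbf 0)\le\varepsilon N\log2$.*

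Necessity comes from the next two statements. The first is proved in Section 4. Its case $\delta=1$ parallels the bound of Straszak & Vishnoi (2019), and the new point is the dependence on $\delta$.

**Theorem 3.** *Let $N\ge C$, $0<\rho\le1$ and $0\le\delta\le1$. For every dataset with $H(p^*)\ge(1-\delta)N\log2$,*

$$\|\mathbf W^*\|_1\le N^{C\delta N^2}(\log N)^{CN^2}\log(3/\rho).$$

**Lemma 4.** *For all $N$ and $\rho$, we have $\Phi(N,\rho)\le1-e^{-16/\rho}/24$.*

*Proof.* Write $\rho\|\mathbf W^*\|_1=(1-\delta)N\log2$. We may assume $\delta\le1/24$. By eq.(2), $\mathcal L^*\le\delta N\log2$ and $H(p^*)\ge(1-\delta)N\log2$.

As $\mathbf b$ is unpenalized, $p^*$ has mean $\widehat{\boldsymbol\mu}$. A variable with $|\widehat\mu_i|>1/2$ has entropy below $\frac56\log2$, so there are at most $6\delta N\le N/4$ such variables. At most $N/4$ variables have $\sum_j|w^*_{ij}|>4/\rho$.

For each remaining variable, at least a quarter of the samples satisfy $b_i^*x_i\le0$. Given any values of the other variables, such an $x_i$ has probability at most $1/(1+e^{-16/\rho})$. By averaging, the same holds given $x_1,\dots,x_{i-1}$. The chain rule gives $\mathcal L^*\ge\frac N8\log(1+e^{-16/\rho})$, and hence $\delta\ge e^{-16/\rho}/8$. □

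*Proof of Theorem 1.* Assume the two conditions on $\rho$, and fix $\varepsilon<1/16$. For large $N$, Theorem 2 applies with $R=(1-\sqrt\varepsilon)/\rho$. Put $w=\rho\|\mathbf W^*\|_1/(N\log2)$. Comparing the optimum with $(\mathbf W^\circ,\mathbf 0)$ gives

$$1-\varepsilon-\frac{w}{1-\sqrt\varepsilon}+w\le\varepsilon+(1+\varepsilon)(1-\sqrt\varepsilon).$$

Thus $w\ge(1-\sqrt\varepsilon)(1-3\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary, $\Phi\to1$.

Conversely, let $\Phi\to1$. Lemma 4 gives $\rho\to0$. By eq.(2), nearly extremal datasets satisfy the hypothesis of Theorem 3 with $\delta\to0$. For these, $1/\rho\le\|\mathbf W^*\|_1\le e^{o(N^2\log N)}\log(3/\rho)$, which gives the second condition. □

### 2.3. Consequences for Optimization and Stability

Forward-backward splitting (FBS) alternates a gradient step of size $\eta_k$ with soft thresholding (Duchi & Singer, 2009). Following Honorio (2012), we allow the model moments in the gradient to be replaced by any estimates in $[-1,1]$.

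**Corollary 5.** *For the dataset of Theorem 2:*

i. *If $0\le\rho\le\varepsilon/(2R)$, the infimum in eq.(1) is at most $2\varepsilon N\log2$. However, while $\sum_k\eta_k\le\varepsilon R/(3N)$, all iterates of FBS started at zero, and all their weighted averages, have loss at least $(1-2\varepsilon)N\log2$.*

ii. *The maximum entropy distributions for the first and second moments of $Q$ and of $P$ are at total variation distance at least $1-2\varepsilon-1/N$.*

*Proof.* For Claim i, evaluate the objective at $(\mathbf W^\circ,\mathbf 0)$. A gradient step increases $\|\mathbf W\|_1$ by at most $2N^2\eta_k$, and thresholding does not increase it. So Theorem 2.ii gives the lower bound.

For Claim ii, eq.(2) and Theorem 2 show that the two entropies are at most $\varepsilon N\log2$ and at least $(1-\varepsilon)N\log2$. By Fano's inequality, distributions at distance $d$ have entropies within $(dN+1)\log2$ of each other. □

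Both claims apply with $R=N^{cN^2}$. In particular, moment vectors at distance $N^{-\Omega(N^2)}$ can have almost mutually singular maximum entropy distributions.

## 3. Datasets that Attain the Bound

In this section, we prove Theorem 2. Most variables are controlled by a few bits $\mathbf u$: they are free when $\mathbf u=\mathbf 0$ and frozen otherwise. The event $\mathbf u=\mathbf 0$ never occurs in the data and is typical under $P$. The main task is to hide this event so that a quadratic can detect it with norm $(1+o(1))R$, although the moments differ by only $1/R$.

We identify a spin $x$ with the bit $(1+x)/2$. Moments always refer to spins.

**Definition 6.** *A quadratic is a function of degree at most two on a cube. The norm $\|f\|$ is the sum of the absolute values of its coefficients as a multilinear polynomial in the spins. A penalty for a set is a quadratic that is $0$ on the set and at least $1$ elsewhere. A signed measure $\nu$ is invisible if $\nu(f)=0$ for every quadratic $f$.*

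The norm is submultiplicative and dominates $\max|f|$. For an integer $\sigma$, we write $\operatorname{odd}(\sigma)\in\{0,1\}$ for its parity. Below, $m$ is a large power of two.

### 3.1. Amplification

We first tie together two events whose probabilities can only vary at very different rates. The idea of encoding linear equations in three-way tables with fixed pairwise margins appears in De Loera & Onn (2006).

**Lemma 7.** *Let $m^2\le\bar K\le m^{m^2/2}$. There are $K\in(\bar K/m^2,\bar K]$ and a set $\Omega$ of $O(m^2)$ nonzero points in a cube of at most $14m$ bits. There are also a sum of bits $r$, equal to $1$ on $\Omega$, and two sums $\sigma_1,\sigma_2$ of three bits each, such that:*

i. *$\Omega\cup\{\mathbf 0\}$ has a penalty $\Pi$ of norm $O(m^2)$.*

ii. *Some quadratic $g$ of norm $O(m^2K)$ equals $\operatorname{odd}(\sigma_1)+K\operatorname{odd}(\sigma_2)$ on $\Omega\cup\{\mathbf 0\}$.*

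iii. *Some invisible $\nu$ on $\Omega$, with atoms of size $O(m)$, has $\nu(\operatorname{odd}(\sigma_1))=-1$ and $\nu(\operatorname{odd}(\sigma_2))=1/K$.*

*Proof.* **Links.** Let $\mathbf e,\mathbf e'$ be distinct coordinate vectors of $\mathbb R^m$. A *link of ratio $\kappa$ from $\mathbf e$ to $\mathbf e'$* consists of a set $\mathcal C$ of at most $m$ nonzero vectors in $\{0,1\}^m$, numbers $|\xi_{\mathbf v}|\le1$, and a vector $\mathbf w\perp\mathcal C$, such that

$$\mathbf e-\mathbf e'/\kappa=\sum_{\mathbf v\in\mathcal C}\xi_{\mathbf v}\mathbf v,\qquad\mathbf w\cdot\mathbf e=1,\qquad\mathbf w\cdot\mathbf e'=\kappa,\qquad\|\mathbf w\|_\infty=|\kappa|.\tag{4}$$

A link of ratio $3-m$ from $\mathbf e_1$ to $\mathbf e_2$ uses the vectors $\mathbf e_1+\mathbf e_3$, $\ \mathbf e_l+\mathbf e_3$ for $l\ge4$, and $\mathbf e_2+\sum_{l\ge4}\mathbf e_l$. Their coefficients are $1$, $-\frac1{m-3}$ and $\frac1{m-3}$, and $\mathbf w=(1,3-m,-1,1,\dots,1)$.

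Alon & Vũ (1997) proved that the largest absolute entry of the inverse of an invertible $0/1$ matrix of order $n$ can be $n^{(1/2+o(1))n}$. Take such a matrix $\mathbf A$ of order $m-1$, and let $-\kappa_*=(\mathbf A^{-1})_{ij}$ be an entry of largest absolute value. With Hadamard's inequality, we get $m^{m/4}\le|\kappa_*|\le m^{m/2}$.

Add a coordinate $0$, and let $\mathcal C$ consist of the vectors $(1[k=i],\mathbf A_{\cdot k})$. Their combination with coefficients $(\mathbf A^{-1})_{kj}$ is $-\kappa_*\mathbf e_0+\mathbf e_j$. Together with $\mathbf w=(1,-(\mathbf A^{-1})_{i\cdot})$, this gives a link of ratio $\kappa_*$ from $\mathbf e_0$ to $\mathbf e_j$.

Choose $K=\kappa_*^{2a}(m-3)^{2a'}\le\bar K$ by maximizing first the integer $a\ge0$ and then the integer $a'\ge0$. Then $a,a'\le m$ and $K>\bar K/m^2$. Arrange the corresponding $h=2a+2a'$ links in a sequence, noting that $2\le h\le4m$. Permute coordinates so that they go alternately from $\mathbf e_1$ to $\mathbf e_2$ and back. At most four different sets $\mathcal C$ are needed. Let link $c$ have data $\mathcal C_c,\mathbf w_c,\kappa_c$, and put $K_c=\kappa_1\cdots\kappa_c$, so that $K_0=1$ and $K_h=K$.

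**The table.** We form a table with rows $0,\dots,h$, in which each column $j$ carries a vector $\mathbf v_j\in\{0,1\}^m$. There is one *common* column for each vector in $\{\mathbf 0\}\cup\bigcup_c\mathcal C_c$. There are further columns $j_0,\dots,j_h$, carrying $\mathbf e_1,\mathbf e_2,\mathbf e_1,\dots$ in turn. The allowed cells are:

- in row $c\ge1$, the common columns of $\mathcal C_c\cup\{\mathbf 0\}$, and $j_{c-1},j_c$;
- in row $0$, all common columns, and $j_0,j_h$.

We use row bits $\alpha_c$, column bits $\beta_j$, a bit $s$, and $\mathbf z\in\{0,1\}^m$. This is at most $13m+4$ bits. The set $\Omega$ has a point $(c,j,s)$ for each allowed cell and each $s\in\{0,1\}$. At this point, $\alpha_c$ and $\beta_j$ are the only active row and column bits, and $\mathbf z=s\mathbf v_j$. Put

$$r=\sum_c\alpha_c,\qquad\sigma_1=\alpha_0+\beta_{j_0}+s,\qquad\sigma_2=\alpha_0+\beta_{j_h}+s.$$

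**Claim i.** Let $\pi_{jl}=\beta_jz_l$ if $v_{jl}=0$, and $\pi_{jl}=\beta_j(s-z_l)$ otherwise. Take

$$\Pi=(r-1)(r-s)+\Big(r-\sum_j\beta_j\Big)^2+\sum_{(c,j)\text{ not allowed}}\alpha_c\beta_j+\sum_{j,l}\big[2z_l(1-s)+\pi_{jl}\big].$$

Every summand is a nonnegative integer. They all vanish exactly on $\Omega\cup\{\mathbf 0\}$.

**Claim ii.** Consider

$$g_0=s\sum_{c=0}^hK_c\beta_{j_c}-\sum_{c=1}^h\alpha_cK_{c-1}\,\mathbf w_c\cdot\mathbf z.$$

Its norm is $O(m^2K)$, and by eq.(4) it vanishes at the points of $\Omega$ in rows $c\ge1$. Hence $g_0=\alpha_0\beta_{j_0}s+K\alpha_0\beta_{j_h}s$ on $\Omega\cup\{\mathbf 0\}$. For three bits,

$$\operatorname{odd}(x+y+z)=4xyz+(x+y+z)-2(xy+yz+zx).\tag{5}$$

So we obtain $g$ by adding a quadratic of norm $O(K)$ to $4g_0$.

**Claim iii.** In row $c\ge1$, put $1/K_{c-1}$ in column $j_{c-1}$, put $-1/K_c$ in column $j_c$, and put $-\xi_{\mathbf v}/K_{c-1}$ in the column of each $\mathbf v\in\mathcal C_c$. Use the column of $\mathbf 0$ to make the row sum vanish. Let row $0$ be minus the sum of the other rows.

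The resulting table $X$ is supported on allowed cells, because the entries in columns $j_1,\dots,j_{h-1}$ cancel. Its entries are $O(m)$, because $|K_c|\ge2^c$. It satisfies

$$\sum_cX_{cj}=0,\qquad\sum_jX_{cj}=0,\qquad\sum_jX_{cj}\mathbf v_j=\mathbf 0.\tag{6}$$

Set $\nu(c,j,1)=-\nu(c,j,0)=X_{cj}/4$. On $\Omega$, a product of at most two bits is a function of $(c,j)$, or a function of $(j,s)$, or one of $\alpha_cs$ and $\alpha_cz_l$. The first kind integrates to zero by antisymmetry, and the others by eq.(6). So $\nu$ is invisible. Finally, eq.(5) gives $\nu(\operatorname{odd}(\sigma_1))=X_{0j_0}=-1$ and $\nu(\operatorname{odd}(\sigma_2))=X_{0j_h}=1/K$. □

### 3.2. Hiding a Parity

Next, we read a parity at an exactly known cost. A *counter* in base $B$ consists of four registers of $m$ spins each. Let $k_0,\dots,k_3\in\mathbb Z$ be their half-sums, and define its value as $V=\sum_jB^jk_j$. We call register $3$ the *top* register. For every integer $\sigma$ and every content of the counter, $(\sigma-2V)^2\ge\operatorname{odd}(\sigma)$.

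To *load* an integer $|k|\le m/2$ into a register, take a fixed vector with sum $2k$ and permute it by a uniform affine bijection of the field $\mathbb F_m$. These maps are 2-transitive, so distinct spins $x,x'$ of the register satisfy

$$\mathbb E[x]=\frac{2k}m,\qquad\mathbb E[xx']=\frac{4k^2-m}{m(m-1)}.\tag{7}$$

To *halve* $\sigma$, round $\sigma/2$ to a nearest integer, breaking ties by a fair coin. The result $c_0$ has $\mathbb E[2c_0]=\sigma$ and $\mathbb E[4c_0^2]=\sigma^2+\operatorname{odd}(\sigma)$.

**Lemma 8.** *Let $B\le m/4$ be a positive integer. For integer inputs $|\sigma|<B$, a counter can be filled at random so that:*

i. *$(\sigma-2V)^2=\operatorname{odd}(\sigma)$ always holds.*

ii. *Every first moment is an affine function of $\sigma$.*

iii. *Every second moment is a polynomial of degree at most two in $\sigma$, except for an additional term $\operatorname{odd}(\sigma)/(B^6m(m-1))$ for pairs of distinct spins in the top register.*

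*Proof.* Halve $\sigma$ to obtain $c_0$. Given $c_0$, draw $c_1,c_2,c_3\in\{-1,0,1\}$ independently with

$$\Pr[c_j=\pm1]=\tfrac12\big(c_0/B^j\pm\tfrac12\big)^2.$$

This is possible as $|c_0|\le B/2$. The variable $c_j$ has mean $c_0/B^j$ and variance exactly $1/4$. Load $k_j=c_j-Bc_{j+1}$ for $j<3$, and $k_3=c_3$, using independent permutations. Then $V=c_0$, which proves Claim i.

Given $c_0$, the vector $(k_0,\dots,k_3)$ has mean $(0,0,0,c_0/B^3)$, and its covariance does not depend on $c_0$. So all of its second moments are constants, except

$$\mathbb E[4k_3^2]=1+(\sigma^2+\operatorname{odd}(\sigma))/B^6.$$

Claims ii and iii follow from eq.(7). □

### 3.3. Hiding a Typical Event

We now combine Lemma 7 with two counters. Fix an odd integer $q\ge3$ and put $L=q^2+q+1$. From here on, $m$ is sufficiently large in terms of $q$.

**Lemma 9.** *Let $m^{12}\le R\le m^{m^2/2}$. On a cube of at most $23m$ spins, which include bits $u_1,\dots,u_L$, there are distributions $P,Q$ and a quadratic $G$ such that:*

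i. *$G\ge1[\mathbf u=\mathbf 0]$ everywhere, $G=0$ on the support of $Q$, and $\|G\|\le(1+1/q)R$.*

ii. *$P(\mathbf u=\mathbf 0)\ge1-2/q$.*

iii. *$P$ and $Q$ agree on first moments, and on second moments that involve $\mathbf u$. Their other second moments differ by at most $1/R$.*

iv. *$Q$ is the empirical distribution of at most $m^C$ samples.*

*Proof.* Apply Lemma 7 with $\bar K=R/(m^9(m-1))$, and put

$$B=\Big\lceil\Big(\frac R{Km(m-1)}\Big)^{1/12}\Big\rceil,\qquad R'=KB^{12}m(m-1).$$

Then $m^{2/3}\le B\le m^{5/6}+1$ and $R\le R'\le(1+o(1))R$. The variables are $\mathbf u$, a point $\omega$ of the cube in Lemma 7, and two counters with values $V_1,V_2$. We write $|\mathbf u|=\sum_ku_k$.

**The quadratic.** Fix a *resting state* of $\mathbf u$ and of the three lower registers of the first counter, with $|\mathbf u|=1$ and $k_0=k_1=k_2=0$. Let $\Pi'$ be $\Pi$ plus $r$ times the Hamming distance of these variables from the resting state. This is a penalty of norm $O(m^2)$. It vanishes when $\omega=\mathbf 0$, and when $\omega\in\Omega$ and these variables are at rest. Define

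$$\begin{aligned}G_1&=(|\mathbf u|-1+B^3\sigma_1-2V_1)^2,\qquad G_2=(\sigma_2-2V_2)^2,\\G&=G_1-B^6g+B^6KG_2+(1+B^6\|g\|)\Pi'.\end{aligned}$$

If $\Pi'\ge1$, then $G\ge1$. If $\Pi'=0$, Lemma 7.ii gives

$$G=\big[G_1-B^6\operatorname{odd}(\sigma_1)\big]+B^6K\big[G_2-\operatorname{odd}(\sigma_2)\big].\tag{8}$$

The second bracket is nonnegative. For $\omega=\mathbf 0$, the first is at least $\operatorname{odd}(|\mathbf u|-1)\ge1[\mathbf u=\mathbf 0]$. For $\omega\in\Omega$, we have $\mathbf u\ne\mathbf 0$, and the first bracket is $B^6[(\sigma_1-2k_3)^2-\operatorname{odd}(\sigma_1)]\ge0$. So $G\ge1[\mathbf u=\mathbf 0]$ everywhere.

Since $\|G_2\|\le(3+m(1+B+B^2+B^3))^2$, the term $B^6KG_2$ has norm at most $(1+o(1))R'$. The other terms have norm $O(B^6Km^4)$, which is $o(R')$ because $B^6\ge m^4$.

**The distributions.** We use two exchangeable laws for $\mathbf u$:

- under $Q_u$, $|\mathbf u|=L$ with probability $1/(qL+1)$, and $|\mathbf u|=1$ otherwise;
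- under $P_u$, $|\mathbf u|=q+1$ with probability $L/(qL+1)$, and $|\mathbf u|=0$ otherwise.

Both have $\mathbb E|\mathbf u|=\frac{L(q+1)}{qL+1}$ and $\mathbb E[|\mathbf u|(|\mathbf u|-1)]=\frac{Lq(q+1)}{qL+1}$. Hence $P_u-Q_u$ is invisible. Also, $\operatorname{odd}(|\mathbf u|-1)$ is always $1$ under $P_u$ and always $0$ under $Q_u$.

The distribution $Q$ has two modes.

- In the *main mode*, of probability $1-1/q$, set $\omega=\mathbf 0$, draw $\mathbf u\sim Q_u$, and fill the first counter by Lemma 8 with input $|\mathbf u|-1$.
- In the *rare mode*, each $\omega\in\Omega$ has probability $1/(q|\Omega|)$. Use the resting state, halve $\sigma_1$, and load the result into the top register of the first counter.

In both modes, fill the second counter by Lemma 8 with input $\sigma_2$, using fresh randomness. Both brackets in eq.(8) vanish on the support of $Q$, which completes Claim i. A sample uses a bounded number of uniform choices from sets of size $m^{O(1)}$, since the probabilities of the $c_j$ in Lemma 8 are multiples of $1/(8B^6)$. This proves Claim iv.

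To define $P$, replace $Q_u$ by $P_u$ and add $t\nu(\omega)$ to the probability of each $\omega\in\Omega$, where $t=(1-1/q)/B^6$. These changes sum to zero and have size $O(m^{-3})$, so $P$ is a distribution. Claim ii holds because $P(\mathbf u=\mathbf 0)\ge(1-1/q)^2$.

**The moments.** Consider a monomial of degree at most two. Its conditional mean is a quadratic in $\mathbf u$ in the main mode, and a quadratic in $\omega$ in the rare mode, apart from the parity terms for pairs within a top register. The quadratic parts contribute nothing to $P-Q$, by invisibility.

For a pair in the top register of the first counter, the two modes cancel:

$$\frac{1-1/q}{B^6m(m-1)}+\frac{t\,\nu(\operatorname{odd}(\sigma_1))}{m(m-1)}=0.$$

For a pair in the top register of the second counter, the difference is

$$\frac{t\,\nu(\operatorname{odd}(\sigma_2))}{B^6m(m-1)}=\frac{1-1/q}{R'}\le\frac1R.$$

This proves Claim iii. □

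### 3.4. Freezing Almost All Variables

We now let $\mathbf u$ control many more spins. We use the known observation that a Hadamard matrix of order $4^d$ can be the sign pattern of a matrix of rank $3^d$.

**Lemma 10.** *Let $n=4^d$ be large, let $m$ be the largest power of two not exceeding $n/q$, and let $m^{12}\le R\le m^{m^2/2}$. On $n+n'$ spins, with $n'\le24n/q$, there are distributions $P,Q$ and a quadratic $f$ such that:*

i. *Their first moments agree, their second moments differ by at most $1/R$, and $H(P)\ge(1-2/q)n\log2$.*

ii. *$f=0$ on the support of $Q$, $\ \sum e^f\le e\,2^{n'}$, and $\|f\|\le(1+2/q)Rn\log2$.*

iii. *$Q$ is the empirical distribution of at most $n^C$ samples.*

*Proof.* For $i,j,a\in(\mathbb F_2^2)^d$, write $\chi_j(a)=(-1)^{\langle j,a\rangle}$. With $\mathcal J=(\mathbb F_2^2\setminus\{0\})^d$, put

$$\ell_i(a)=\sum_{j\in\mathcal J}\chi_j(i)\chi_j(a)=\prod_{t=1}^d\big(4\cdot1[i_t=a_t]-1\big),\qquad Y_i(a)=\operatorname{sign}\ell_i(a).$$

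Then $|\ell_i(a)|\ge1$ and $\sum_i|\ell_i(a)|=6^d$. The matrix $(Y_i(a))$ is a tensor power of a $4\times4$ Hadamard matrix. So $\mathbb E[Y_i(a)Y_{i'}(a)]=0$ for uniform $a$ and $i\ne i'$.

**The variables.** Add $n$ spins $y_i$ to the cube of Lemma 9, together with these auxiliary bits:

- the $2d$ bits of $a$, and the gates of a circuit computing $\langle j,a\rangle$ for all $j\in\mathcal J$;
- bits $u_k^+,u_k^-$ for $k\le L$, and the AND of each of them with each $\langle j,a\rangle$.

There are $O(Ld3^d)=o(n)$ auxiliary bits, so $n'\le24n/q$.

Call a configuration *valid* if every gate is correct and $u_k^++u_k^-=u_k$ for all $k$. The constraint $z=xy$ on bits has the penalty $xy-2xz-2yz+3z$ (Rosenberg, 1975), and linear constraints can be squared. So validity has a penalty $\Pi''$ of norm $O(Ld3^d)$.

**The quadratic.** On valid configurations, $(u_k^+-u_k^-)\chi_j(a)$ equals an affine function $\zeta_{kj}$ of the bits, of norm $O(1)$. Put $\lambda=\frac12\log n$ and

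$$\Gamma=\sum_k\Big[6^du_k-\sum_i\sum_{j\in\mathcal J}\chi_j(i)\,y_i\zeta_{kj}\Big],\qquad f=-(n\log2)G-\lambda\Gamma-(\lambda\|\Gamma\|+n)\Pi''.$$

The last two terms of $f$ have norm $O(L^2n^3\log n)=o(R)$, which gives the bound on $\|f\|$.

On a valid configuration, the $k$-th bracket of $\Gamma$ is zero if $u_k=0$. If $u_k=1$, it equals $\sum_i(|\ell_i(a)|-s_ky_i\ell_i(a))$, where $s_k=u_k^+-u_k^-$. This vanishes at $\mathbf y=s_k\mathbf Y(a)$, and is at least twice the Hamming distance from that point.

Now fix all variables other than $\mathbf y$. If they are invalid, then $f\le-n$. If they are valid and $\mathbf u=\mathbf 0$, then $f\le-n\log2$. Otherwise $\sum_{\mathbf y}e^f\le(1+e^{-2\lambda})^n\le e$. In every case $\sum_{\mathbf y}e^f\le e$, so $\sum e^f\le e\,2^{n'}$.

**The distributions.** Extend $P$ and $Q$ by the same rule. Draw $a$ and a sign $s$ uniformly, set $u_k^s=u_k$ and $u_k^{-s}=0$, and evaluate the gates. If $\mathbf u\ne\mathbf 0$, set $\mathbf y=s\mathbf Y(a)$. Otherwise draw $\mathbf y$ uniformly.

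Under $Q$ we always have $\mathbf u\ne\mathbf 0$, so $f=0$. This completes Claims ii and iii. Also $H(P)\ge P(\mathbf u=\mathbf 0)\,n\log2$.

For the moments, condition on the variables of Lemma 9. Each auxiliary spin $\psi$ is a function of $(a,s,u_k)$ for a single $k$, and does not depend on $s$ when $u_k=0$. Therefore:

- the conditional mean of $\psi$ is affine in $u_k$, and that of a product $\psi\psi'$ is quadratic in $\mathbf u$;
- $y_i$ and $y_iy_{i'}$, for $i\ne i'$, have conditional mean zero;
- the conditional mean of $y_i\psi$ is zero if $u_k=0$, and is a fixed number if $u_k=1$.

So every new moment is a fixed affine combination of old first moments and of old second moments that involve $\mathbf u$. These agree under $P$ and $Q$ by Lemma 9.iii, which completes Claim i. □

Finally, we assemble copies of this construction.

*Proof of Theorem 2.* Take an odd $q\ge29/\varepsilon$, put $c=1/(256q^4)$, and let $R_0$ be large. Let $n$ be the least power of four whose $m$ in Lemma 10 satisfies $R\le m^{m^2/2}$. Then $m$ is large, and minimality gives $R>(m/4)^{m^2/32}\ge m^{12}$.

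We also have $n\le N/q$. Otherwise $N<2q^2m\le(m/4)^2$, which gives $N^{cN^2}\le(m/4)^{m^2/32}<R$.

A *block* consists of the spins of Lemma 10 and one extra spin $x_0$. Place as many blocks as fit, say $t$. Fewer than $2n$ spins are left over. So at most $27N/q$ spins are not $y$-spins, and $(1-27/q)N\le tn\le N$.

To generate the data, draw one sample $\mathbf x$ from the $Q$ of Lemma 10. Write $(1,\mathbf x)$ in every block and $1$ in every leftover spin. Then multiply each block and each leftover spin by its own sign. For the signs, evaluate distinct nontrivial characters at a uniform point of $\mathbb F_2^{\lceil\log_2(N+1)\rceil}$, so that they are unbiased and pairwise independent. This gives at most $N^C$ samples.

Define $P$ in the same way, with independent signs and independent samples from the $P$ of Lemma 10. Under both distributions, all first moments vanish, and so do all second moments not contained in a block. Within a block they differ by at most $1/R$. Moreover,

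$$H(P)\ge(1-2/q)\,tn\log2\ge(1-\varepsilon)N\log2.$$

This proves Claim i, and Claim ii follows from eq.(2).

The sum of $f(x_0\mathbf x)$ over the blocks has no linear terms, so it equals $\mathbf x^{\mathsf T}\mathbf W^\circ\mathbf x$ plus a constant for some $\mathbf W^\circ$. It vanishes on the data. Lemma 10.ii now gives $\|\mathbf W^\circ\|_1\le(1+\varepsilon)RN\log2$ and

$$\mathcal L(\mathbf W^\circ,\mathbf 0)\le(27N/q)\log2+t\le\varepsilon N\log2,$$

where we used $t\le N/n\le N/q$. □

## 4. Bounding the Couplings of High-Entropy Solutions

In this section, we prove Theorem 3. We approximate a multiple of the parameter vector by an integer vector, and use the latter to shrink the couplings, in the spirit of Frank & Tardos (1987). High entropy makes this approximation much cheaper than in Dirichlet's theorem.

Let $M=N(N+1)/2$, and for $\mathbf x\in\{0,1\}^N$ put $\phi(\mathbf x)=(x_ix_j)_{i\le j}\in\{0,1\}^M$. We first show that sums of such vectors over a large set are well spread. Related arguments for linear forms sum independent samples from a level set (Jain et al., 2021), or expose entropy one coordinate at a time (Rao & Yehudayoff, 2018).

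**Lemma 11.** *Let $N$ be large, $k=N^8$ and $\Delta\ge1$. Let $\mathbf x^{(1)},\dots,\mathbf x^{(k)}$ be independent and uniform in a set $S\subseteq\{0,1\}^N$ with $|S|\ge2^{N-\Delta}$. Then $\mathbf V=\sum_t\phi(\mathbf x^{(t)})$ satisfies*

$$H(\mathbf V)\ge M\log\sqrt k-C\Delta N\log N-CN^2.$$

*Proof.* Call a coordinate of a random bit string *good* if its entropy given the earlier coordinates is at least half a bit. If the string is within $\Delta'$ bits of full entropy, all but $2\Delta'$ coordinates are good. Binary entropy in bits is at most $2\sqrt{p(1-p)}$, so a good coordinate has expected conditional variance at least $1/16$.

Fix a coordinate $j$ that is good for the uniform law on $S$. Let $\mathbf a^{(t)}$ be the first $j-1$ bits of $\mathbf x^{(t)}$, and let $\mathbf V_j=\sum_tx_j^{(t)}\mathbf a^{(t)}$, which is a part of $\mathbf V$. Given $\mathbf a^{(t)}$, draw an independent copy $\tilde x_j^{(t)}$ of $x_j^{(t)}$, and put $\xi_t=x_j^{(t)}-\tilde x_j^{(t)}$. Shannon entropy dominates collision entropy, so Jensen's inequality gives

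$$H(\mathbf V_j\mid\mathbf a^{(1)},\dots,\mathbf a^{(k)})\ge-\log\Pr\Big[\sum_t\xi_t\mathbf a^{(t)}=\mathbf 0\Big].\tag{9}$$

Each $\xi_t$ is nonzero with probability at least $1/8$. So at least $k/16$ of them are nonzero, except with probability $e^{-\Omega(k)}$. Condition on such values of the $\xi_t$.

The prefixes with $\xi_t\ne0$ are now independent and identically distributed. Their law is the original prefix law reweighted by the conditional variance of $x_j$, which multiplies each probability by at most $4$. Its atoms are thus at most $4\cdot2^{N-j+1}/|S|\le2^{\Delta+2-(j-1)}$. Hence at least $j-2\Delta-5$ coordinates are good for this law.

Reveal these prefixes simultaneously, one coordinate at a time. At a good coordinate, Hoeffding's inequality shows that the conditional variances sum to at least $k/512$, except with probability $e^{-\Omega(k)}$. This sum is determined by the earlier coordinates.

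A signed sum of independent bits with total variance $v$ has atoms at most $1/\sqrt v$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-v(1-\cos\vartheta)}$. Multiplying over the good coordinates, the probability in eq.(9) is at most

$$Ne^{-\Omega(k)}+(23/\sqrt k)^{j-2\Delta-5}\le2\,(23/\sqrt k)^{j-2\Delta-5}.$$

The prefixes of length $j-1$ determine all earlier parts $\mathbf V_{j'}$. By the chain rule, $H(\mathbf V)$ is therefore at least the sum of eq.(9) over good $j$. At most $2\Delta$ values of $j$ are omitted, and $\sum_{j\le N}j=M$. The claim follows. □

*Proof of Theorem 3.* Recode the spins as bits so that a mode of $p^*$ is $\mathbf 0$. Then $p^*(\mathbf x)\propto e^{-\mathbf E\cdot\phi(\mathbf x)}$ for some $\mathbf E\in\mathbb R^M$, with

$$\mathbf E\cdot\phi(\mathbf x)\ge0\ \text{ for all }\mathbf x,\qquad\|\mathbf W^*\|_1=\tfrac14\sum_{i<j}|E_{ij}|.$$

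The normalizing sum is at least $1$.

**A large set in a thin slab.** Let $S=\{\mathbf x:\mathbf E\cdot\phi(\mathbf x)\le2N\}$. Its complement has probability at most $2^Ne^{-2N}\le1/N$, so $H(p^*)\le\log|S|+2\log2$. Thus Lemma 11 applies with $\Delta=\delta N+2$.

Let $\mathcal A$ be the set of possible values of $\mathbf V$ within $\ell_\infty$-distance $\sqrt k\log N$ of its mean. By Hoeffding's inequality, $\Pr[\mathbf V\notin\mathcal A]\le2Me^{-2\log^2N}$. As $\mathbf V$ takes at most $(k+1)^M$ values, $\log|\mathcal A|\ge H(\mathbf V)-1$ for large $N$. All $\mathbf v,\mathbf v'\in\mathcal A$ satisfy

$$\|\mathbf v-\mathbf v'\|_\infty\le2\sqrt k\log N,\qquad|\mathbf E\cdot(\mathbf v-\mathbf v')|\le2Nk.\tag{10}$$

**An integer approximation.** Put

$$w=\frac1{4\sqrt k\log N},\qquad\tau_0=\frac1{12Nk+8\log(1/\rho)},\qquad F(\boldsymbol\alpha)=\sum_{\mathbf v\in\mathcal A}e^{2\pi\mathrm i\,\boldsymbol\alpha\cdot\mathbf v}.$$

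The function $\beta(\boldsymbol\eta)=\prod_{l=1}^M(1-|\eta_l|/w)_+$ has Fourier transform $\widehat\beta(\mathbf v)=\prod_lw\big(\frac{\sin\pi wv_l}{\pi wv_l}\big)^2$. This is at least $(w/3)^M$ when $\|\mathbf v\|_\infty\le1/(2w)$. So for $0\le\tau\le\tau_0$, eq.(10) gives

$$\int\beta(\boldsymbol\eta)|F(\tau\mathbf E+\boldsymbol\eta)|^2d\boldsymbol\eta=\sum_{\mathbf v,\mathbf v'\in\mathcal A}\cos\big(2\pi\tau\mathbf E\cdot(\mathbf v-\mathbf v')\big)\,\widehat\beta(\mathbf v-\mathbf v')\ge\tfrac12|\mathcal A|^2(w/3)^M.$$

By Parseval's identity, $|F|^2$ integrates to $|\mathcal A|$ over $\mathbb R^M/\mathbb Z^M$. So at most $2(3/w)^M/|\mathcal A|$ of the boxes $\tau\mathbf E+[-w,w]^M$ can be pairwise disjoint in this torus. Let $J$ be the least integer exceeding that number. By Lemma 11,

$$J\le N^{C\delta N^2}(\log N)^{CN^2}.\tag{11}$$

Two of the boxes for $\tau_0/J,2\tau_0/J,\dots,\tau_0$ must meet. Taking the difference, we get $\tau\in[\tau_0/J,\tau_0]$ and $\mathbf U\in\mathbb Z^M$ with

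$$\|\tau\mathbf E-\mathbf U\|_\infty\le2w\le\frac1{4M}.\tag{12}$$

**Optimality.** By eq.(12), the integer $\mathbf U\cdot\phi(\mathbf x)$ is within $1/4$ of $\tau\mathbf E\cdot\phi(\mathbf x)\ge0$, so it is nonnegative.

Consider the model with parameter $\mathbf E'=\mathbf E-\mathbf U/(2\tau)$. No energy increases, so the data term of $\mathcal L$ does not increase. Every energy that changes remains at least $1/(4\tau)$. Hence the loss increases by at most $2^Ne^{-1/(4\tau)}<\rho$.

On the other hand, eq.(12) gives $|E'_{ij}|=|E_{ij}|-|U_{ij}|/(2\tau)$. If $U_{ij}\ne0$ for some $i<j$, the regularizer would decrease by at least $\rho/(8\tau)\ge\rho$, contradicting optimality.

Therefore $U_{ij}=0$ for all $i<j$. By eq.(12),

$$\|\mathbf W^*\|_1\le1/\tau\le J/\tau_0\le12NkJ\log(3/\rho),$$

and eq.(11) finishes the proof. □

**Concluding Remarks.** In the range of Theorem 1, any constant-factor improvement of $N\log2/\rho$ must use properties of the data. Our datasets are deliberately constructed, and we make no claim about samples from a well-behaved model. Corollary 5 concerns the distance that FBS travels, so it does not cover methods that take very long steps. We have not determined the rate at which $\Phi$ approaches one, nor its limiting value when $\rho$ is fixed or when $\log(1/\rho)$ is proportional to $N^2\log N$.
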